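# A Short Proof of the Large-Update Iteration Bound for the Guerra–Achache Kernel Function in CQSDO

Claude

*Autonomous unpublished manuscript*

**Abstract** Guerra and Achache proved that a large-update primal-dual interior-point method for convex quadratic semidefinite optimization (CQSDO), driven by a kernel function with parameter $q\ge1$, needs $O(\sqrt n\log n\log\frac n\epsilon)$ iterations. The bound assumes a strictly feasible, approximately centered start, the default step size, a threshold $\tau=O(n)$ and $q=\Theta(\log n)$. We give a short, self-contained proof for the same algorithm, and recover their explicit estimate for every $q\ge1$ with a smaller constant. The proof uses the arithmetic-geometric mean inequality for eigenvalues to compare a Nesterov–Todd step with a gradient step. All the remaining estimates concern functions of one variable.

**Keywords** Convex quadratic semidefinite optimization, Kernel function, Large-update interior-point methods, Arithmetic-geometric mean inequality, Iteration bound

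**AMS 2010 subject classifications** 90C22, 90C25, 90C51, 15A42.

## 1. Introduction

Write $\mathbf S^n$ for the real symmetric $n\times n$ matrices, with inner product $G\bullet H=\operatorname{Tr}(GH)$. We study the CQSDO problem

$$(\mathcal P)\qquad \min_X\Big\{C\bullet X+\tfrac12X\bullet \mathcal Q(X):\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\Big\}$$

together with its dual

$$(\mathcal D)\qquad \max_{X,y,Z}\Big\{b^\top y-\tfrac12X\bullet \mathcal Q(X):\ \sum_{i=1}^my_iA_i-\mathcal Q(X)+Z=C,\ Z\succeq0\Big\}.$$

Here $b\in\mathbf R^m$, $C\in\mathbf S^n$, and the $A_i\in\mathbf S^n$ are linearly independent. The linear operator $\mathcal Q$ on $\mathbf S^n$ is self-adjoint and monotone, that is, $X\bullet\mathcal Q(X)\ge0$ for all $X$.

Peng, Roos and Terlaky [7, 8] obtained the large-update bound $O(\sqrt n\log n\log\frac n\epsilon)$ for linear and semidefinite optimization from self-regular kernel functions. Bai, El Ghami and Roos [1] simplified the linear case by introducing eligible kernel functions and a general scheme for analyzing them. That scheme was carried over to semidefinite optimization in [5] and to CQSDO in [9, 10]. Guerra and Achache [6] applied it to

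$$\psi(t)=\frac{t^2-1}{2}-\frac{t-q}{q^2-q+1}\,e^{q(1/t-1)}+\frac{1-q}{q^2-q+1},\qquad t>0,\quad q\ge1. \tag{1}$$

The case $q=1$ is due to Zhang [11], whose bound is $O(\sqrt n(\log n)^2\log\frac n\epsilon)$. For an update parameter $\theta\in(0,1)$ and a threshold $\tau\ge1$, put

$$\chi=\left(\frac{n\theta+2\sqrt{2n\tau}+2\tau}{1-\theta}\right)^{1/2}.$$

The main result of [6], inequality (25) there, bounds the number of inner iterations of the algorithm in Section 2 by

$$114(1+q)\left(1+\frac1q\log\Big(\frac43\Big(1+\frac{\chi}{\sqrt2}\Big)\Big)\right)^2\chi\cdot\frac1\theta\log\frac n\epsilon. \tag{2}$$

The last factor counts the outer iterations, with rounding suppressed. Taking $q=\Theta(\log n)$ saves a factor $\log n$ over Zhang's bound.

We prove this result directly. The averaged primal and dual scaled iterate is an exact gradient step for the barrier function. The eigenvalues of the true new iterate lie below those of this average, and the total loss in their squares is given by a trace identity. These facts yield the decrease of the barrier in a few lines. Table 1 compares the argument with the standard analysis on which [6] relies.

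| Task | Standard analysis | This paper |
|---|---|---|
| Handle the primal-dual product | Matrix form of exponential convexity, from inequalities for products of singular values | One application of the min-max principle |
| Estimate the decrease | Second derivative of a trace function along noncommuting directions, then a differential inequality | Scalar Taylor formula |
| Control the gradient and the $\mu$-update | Two constrained extremal problems in $n$ variables | $\psi''>1$ and $\psi'(t)<t$ |
| Check the kernel | Four eligibility conditions, including $2(\psi'')^2>\psi'\psi'''$ | Monotonicity and $F\le F'\le3F$ for one explicit function $F$ |

Table 1. Ingredients of the two proofs.

Several ingredients are borrowed. The eigenvalue inequality in Lemma 4.1 is due to Bhatia and Kittaneh [3], and we include a proof. The default step size and the form of the estimate (12) come from [1]. The strong convexity bounds (8) and the direct treatment of the $\mu$-update follow [1, 7, 8]. Working with the difference of the two scaled directions is familiar from full-step methods [2, 4]. Our contribution is the derivation of the decrease from Lemma 4.1, which to our knowledge is new, and the resulting short proof of (2). From matrix theory we assume only the spectral theorem and the Courant–Fischer min-max principle.

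Section 2 describes the algorithm, and Section 3 collects the scalar facts about (1). Section 4 proves the iteration bound, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Frobenius norm, $I$ is the identity matrix, and $G\succeq H$ means that $G-H$ is positive semidefinite. Logarithms are natural. A scalar function acts on a symmetric matrix through its eigenvalues.

## 2. The primal-dual algorithm for CQSDO

A triple $(X,y,Z)$ is *strictly feasible* if it satisfies the equality constraints of $(\mathcal P)$ and $(\mathcal D)$ and $X,Z\succ0$. Given such a triple and $\mu>0$, the Nesterov–Todd scaling is

$$D=\big(X^{1/2}(X^{1/2}ZX^{1/2})^{-1/2}X^{1/2}\big)^{1/2},\qquad V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DZD}{\sqrt\mu}.$$

Since $V^2=D^{-1}XZD/\mu$, the eigenvalues $v_1,\dots,v_n$ of $V$ are the positive square roots of those of $XZ/\mu$. Define

$$\Psi(V)=\sum_{i=1}^n\psi(v_i),\qquad \sigma=\|\psi'(V)\|.$$

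With $\bar A_i=DA_iD/\sqrt\mu$ and $\bar{\mathcal Q}(H)=D\mathcal Q(DHD)D$, the search direction $(D_X,\Delta y,D_Z)\in\mathbf S^n\times\mathbf R^m\times\mathbf S^n$ solves

$$\begin{cases}\bar A_i\bullet D_X=0,\quad 1\le i\le m,\\[2pt] \sum_{i}\Delta y_i\bar A_i+D_Z-\bar{\mathcal Q}(D_X)=0,\\[2pt] D_X+D_Z=-\psi'(V).\end{cases} \tag{3}$$

The first two equations give $D_X\bullet D_Z=(DD_XD)\bullet\mathcal Q(DD_XD)\ge0$. The third then gives

$$\|D_X-D_Z\|^2\le\|D_X\|^2+\|D_Z\|^2\le\sigma^2. \tag{4}$$

The same argument, with the independence of the $A_i$, shows that the homogeneous system has only the zero solution. Hence the square system (3) is uniquely solvable.

Set $\Delta X=\sqrt\mu\,DD_XD$ and $\Delta Z=\sqrt\mu\,D^{-1}D_ZD^{-1}$. A step of size $\alpha$ along $(\Delta X,\Delta y,\Delta Z)$ preserves the equality constraints and produces

$$X_+=\sqrt\mu\,D(V+\alpha D_X)D,\qquad Z_+=\sqrt\mu\,D^{-1}(V+\alpha D_Z)D^{-1}. \tag{5}$$

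For $\sigma>0$, the *default step size* is

$$\tilde\alpha=\frac1L,\qquad\text{where } L=\psi''(r)\ \text{ and } r\in(0,1)\text{ solves }\psi'(r)=-2\sigma. \tag{6}$$

Section 3 shows that $r$ exists and is unique. In the notation of [1, 6], $\sigma=2\delta$ and $\tilde\alpha=1/\psi''(\rho(2\delta))$.

**Primal-dual algorithm for CQSDO**

> **Input:** $q\ge1$, $\tau\ge1$, $\theta\in(0,1)$, $\epsilon>0$, and a strictly feasible $(X,y,Z)$ with $\Psi(V)\le\tau$ at $\mu=1$.
>
> **While** $n\mu\ge\epsilon$, perform an *outer iteration*:
>
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. **While** $\Psi(V)>\tau$, perform an *inner iteration*: solve (3) and set $(X,y,Z):=(X,y,Z)+\tilde\alpha(\Delta X,\Delta y,\Delta Z)$.

The matrix $V$ always refers to the current $X$, $Z$ and $\mu$.

## 3. Properties of the kernel function

Let

$$F(x)=(x^2-x+1)e^x,\qquad\text{so that}\qquad F'(x)=(x^2+x)e^x,$$

and put $\beta(t)=F(q/t)/F(q)$. From (1) we obtain $\psi(1)=\psi'(1)=0$ and

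$$\psi'(t)=t-\beta(t),\qquad \psi''(t)=1+\frac q{t^2}\,\frac{F'(q/t)}{F(q)}.$$

Both $F$ and $F'$ are positive and increasing on $(0,\infty)$. Therefore

$$\psi'(t)<t,\qquad\psi''(t)>1,\qquad\psi''\text{ is decreasing}. \tag{7}$$

Moreover, $\psi'$ increases from $-\infty$ to $0$ on $(0,1]$, which justifies (6).

Since $\psi''>1$, we have

$$\tfrac12(t-1)^2\le\psi(t)\le\tfrac12\psi'(t)^2. \tag{8}$$

The left inequality is Taylor's formula at $1$. The right one follows from Taylor's formula at $t$:

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

Now let $0<t\le1$ and $x=q/t\ge q\ge1$. Then $F(x)\le F'(x)\le3F(x)$, because $2x-1>0$ and $2x^2-4x+3>0$. Consequently

$$t\psi''(t)\ge\beta(t)\ge-\psi'(t),\qquad \psi''(t)\le1+\frac{3q}{t^2}\beta(t)\qquad(0<t\le1). \tag{9}$$

Finally, $x^2-x+1\ge q^2-q+1$ gives $\beta(t)\ge e^{x-q}$, that is,

$$\frac qt\le q+\log\beta(t)\qquad(0<t\le1). \tag{10}$$

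## 4. The iteration bound

We need one lemma about matrices. Its first assertion is the Bhatia–Kittaneh inequality [3] for $G^{1/2}$ and $H^{1/2}$.

**Lemma 4.1.** *Let $G,H\in\mathbf S^n$ be positive definite. Let $u_1\ge\dots\ge u_n$ be the eigenvalues of $(G+H)/2$, and let $w_1\ge\dots\ge w_n$ be the positive square roots of the eigenvalues of $GH$. Then*

$$w_i\le u_i\quad(1\le i\le n),\qquad \sum_{i=1}^n(u_i^2-w_i^2)=\tfrac14\|G-H\|^2.$$

*Proof.* The matrix $G^{1/2}HG^{1/2}$ is similar to $GH$. Hence $z^\top G^{1/2}HG^{1/2}z\ge w_i^2z^\top z$ for all $z$ in some subspace of dimension $i$. The vectors $x=G^{1/2}z$ also form a subspace of dimension $i$, and on it

$$x^\top(G+H)x\ge x^\top(G+w_i^2G^{-1})x\ge2w_i\,x^\top x,$$

since $\lambda+w_i^2/\lambda\ge2w_i$ for $\lambda>0$. The min-max principle gives $u_i\ge w_i$. The second assertion is the identity $\|G+H\|^2-4\operatorname{Tr}(GH)=\|G-H\|^2$. ∎

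The analysis now takes five steps. Steps 1–3 concern one inner iteration, with $r$ and $L$ as in (6). Write $s=\sqrt{2\Psi(V)}$. By (8) and $\Psi(V)>\tau\ge1$,

$$\sigma\ge s>1. \tag{11}$$

**Step 1. The new point is strictly feasible.** Each eigenvalue of $V$ satisfies $\psi'(v_i)\ge-\sigma=\psi'(r)+\sigma$. Thus $v_i>r$, and since $\psi''\le L$ on $[r,\infty)$,

$$\sigma\le\psi'(v_i)-\psi'(r)\le L(v_i-r).$$

So $V\succeq(r+\sigma/L)I$. Let $0<\alpha\le1/L$. By (4),

$$G:=V+\alpha D_X\succeq rI,\qquad H:=V+\alpha D_Z\succeq rI.$$

In particular, $X_+,Z_+\succ0$ by (5).

**Step 2. The barrier decreases.** Apply Lemma 4.1 to $G$ and $H$. By (5), $X_+Z_+/\mu$ is similar to $GH$, so the $w_i$ are the eigenvalues of the new scaled matrix $V_+$. Since $G^{1/2}HG^{1/2}\succeq rG\succeq r^2I$, we have $r\le w_i\le u_i$.

The function $\psi(t)+\frac L2t^2$ is nondecreasing on $[r,\infty)$, because it is convex and its derivative at $r$ is nonnegative by (9). Comparing its values at $w_i$ and $u_i$, and then using (4), we get

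$$\Psi(V_+)\le\sum_i\psi(u_i)+\frac L2\sum_i(u_i^2-w_i^2)\le\sum_i\psi(u_i)+\frac{L\alpha^2\sigma^2}8.$$

By (3), $(G+H)/2=V-\frac\alpha2\psi'(V)$. So the $u_i$ are, in some order, the numbers $v_i-\frac\alpha2\psi'(v_i)$. These numbers and the $v_i$ all lie in $[r,\infty)$, where $\psi''\le L$. Taylor's formula therefore gives

$$\sum_i\psi(u_i)\le\Psi(V)-\frac{\alpha\sigma^2}2+\frac{L\alpha^2\sigma^2}8.$$

As $L\alpha\le1$, the last two displays imply

$$\Psi(V_+)\le\Psi(V)-\frac{\alpha\sigma^2}4. \tag{12}$$

**Step 3. The decrease at the default step.** Put $\ell(z)=q+\log(3z)$ for $z\ge1$. By (6) and (11), $\beta(r)=r+2\sigma\le3\sigma$. Hence (10) gives $q/r\le\ell(\sigma)$, and (9) gives

$$L\le1+\frac{9\sigma\ell(\sigma)^2}q\le\frac{10\sigma\ell(\sigma)^2}q.$$

The function $z/\ell(z)^2$ increases on $[1,\infty)$, since its derivative is $(\ell-2)/\ell^3$ and $\ell\ge1+\log3>2$. Taking $\alpha=1/L$ in (12) and using (11), we obtain

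$$\Psi(V)-\Psi(V_+)\ge\frac{q\,\sigma}{40\,\ell(\sigma)^2}\ge\frac{q\,s}{40\,\ell(s)^2}. \tag{13}$$

**Step 4. The effect of updating $\mu$.** Before an update, $\Psi(V)\le\tau$. By (8),

$$\|V\|\le\|I\|+\|V-I\|\le\sqrt n+\sqrt{2\tau}. \tag{14}$$

The update replaces $V$ by $V/\sqrt{1-\theta}$. Since $\psi(t)-t^2/2$ is decreasing by (7),

$$2\Psi\Big(\frac V{\sqrt{1-\theta}}\Big)\le2\Psi(V)+\frac\theta{1-\theta}\|V\|^2\le\frac{n\theta+2\theta\sqrt{2n\tau}+2\tau}{1-\theta}\le\chi^2.$$

**Step 5. Counting the iterations.** By Step 4 and (13), $s\le\chi$ throughout each inner loop. With $s_+=\sqrt{2\Psi(V_+)}<s$, inequality (13) gives

$$s-s_+=\frac{2(\Psi(V)-\Psi(V_+))}{s+s_+}\ge\frac{q}{40\,\ell(\chi)^2}.$$

Since $s$ stays nonnegative, each inner loop has at most $40\chi\,\ell(\chi)^2/q$ iterations. For $\epsilon<n$ there are at most $\lceil\frac1\theta\log\frac n\epsilon\rceil$ outer iterations, because $1-\theta<e^{-\theta}$. At termination $n\mu<\epsilon$, and (14) bounds the duality gap $X\bullet Z=\mu\|V\|^2$. We have proved the following theorem.

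**Theorem 4.2.** *Let $(\mathcal P)$ and $(\mathcal D)$ be as in Section 1, and let $q\ge1$, $\tau\ge1$, $0<\theta<1$ and $0<\epsilon<n$. Start the algorithm from a strictly feasible triple with $\Psi(V)\le\tau$ at $\mu=1$. Then all iterates are strictly feasible, and the algorithm stops after at most*

$$40\,q\left(1+\frac{\log(3\chi)}q\right)^2\chi\left\lceil\frac1\theta\log\frac n\epsilon\right\rceil \tag{15}$$

*inner iterations. The output satisfies $n\mu<\epsilon$ and $X\bullet Z<(1+\sqrt{2\tau/n})^2\epsilon$.*

For a large-update method, $\theta$ is fixed and $\tau=O(n)$, so $\chi=O(\sqrt n)$. Let $n\ge2$ and $\epsilon\le n/2$. For any $q\ge1$ with $q=\Theta(\log n)$, such as the choice $q=\log(\frac43(1+n))$ of [6], the bound (15) is

$$O\Big(\sqrt n\,\log n\,\log\frac n\epsilon\Big).$$

**Remark 4.3 (the explicit constant).** Theorem 4.2 implies (2) for every $q\ge1$. To see this, let $a=\log(\frac43(1+\chi/\sqrt2))$. Since $\chi>\sqrt2$, we have $a>0.9$, and so $(q+a)^2\ge4qa\ge3.6q$. Also $\log(3\chi)\le a+\log(9\sqrt2/4)\le a+1.2$. By the Cauchy–Schwarz inequality,

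$$\ell(\chi)^2\le(q+a+1.2)^2\le\Big(1+\frac1q\Big)\big((q+a)^2+1.44q\big)\le1.4\Big(1+\frac1q\Big)(q+a)^2.$$

Thus each outer iteration contains at most $56(1+q)(1+a/q)^2\chi$ inner iterations, where (2) allows the constant $114$. If $\frac1\theta\log\frac n\epsilon\ge\frac12$, and in particular if $\epsilon\le n/2$, rounding up costs at most a factor $2$. Then (2) holds exactly as written. The rounding cannot be dropped for all $\epsilon<n$, because (2) tends to $0$ as $\epsilon\uparrow n$ while one outer iteration is still performed.

**Remark 4.4 (other step sizes).** The count uses the step size only through (13). So Theorem 4.2 also holds for any step that keeps $X,Z\succ0$ and reduces $\Psi$ at least as much as the default step, for example an exact line search.

## 5. Conclusion

We have proved the Guerra–Achache bound for the same kernel function, search direction and default step size, and for all $q\ge1$, $\tau\ge1$ and $\theta\in(0,1)$. Lemma 4.1 reduces the analysis of an inner iteration to scalar Taylor expansions, so no matrix function has to be differentiated and the eligibility scheme is not needed. Steps 1 and 2 use only that $\psi''$ is positive and decreasing and that $r\psi''(r)+\psi'(r)\ge0$. They therefore also give a short proof of the decrease estimate (12) for every eligible kernel function of [1].
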